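# How many Hermite windows does direct STFT phase retrieval need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct phase retrieval from spectrograms divides by the ambiguity function of the window. For a Hermite window this function vanishes on circles, and Alaifari and Yang proposed to fill the gaps with Hermite windows of other degrees. We determine, up to absolute constants, how many degrees are needed to cover a disc of radius $R$ at a threshold $\varepsilon$. At the natural threshold $\varepsilon=1/R$ the answer is $\log\log R$. The optimal order is attained by the degrees $n,\ n+1,\ n+2,\ n+8,\ n+128,\dots$ together with $4n$. For a fixed number $N$ of windows, the best threshold falls short of $1/R$ by a power of $R$ whose exponent is exponentially small in $N$. For two windows the best threshold has order exactly $R^{-2}$. The main step is to show that any $N$ Laguerre functions, of arbitrary degrees, have an approximate common zero.

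## 1. Introduction

In ptychography and in audio processing, one records the magnitude of a short-time Fourier transform (STFT) and has to reconstruct the signal without the phase. For $f,g\in L^2(\mathbb R)$ and $z=(z_1,z_2)$, the STFT and the ambiguity function are
$$
V_gf(z)=\int_{\mathbb R} f(t)\overline{g(t-z_1)}e^{-2\pi i tz_2}\,dt,\qquad \mathcal Af(z)=e^{\pi i z_1z_2}V_ff(z).
$$
They are linked by the classical identity
$$
\mathcal F(|V_gf|^2)(z_2,-z_1)=\mathcal Af(z)\,\overline{\mathcal Ag(z)}. \tag{1.1}
$$
Since $\mathcal Af$ determines $f$ up to a global phase, phase retrieval reduces to a division. This division is stable only where $|\mathcal Ag|$ is not too small.

Alaifari and Yang [1] therefore use several windows and divide by each ambiguity function only where its modulus exceeds a threshold $\varepsilon$. One of their two designs uses the normalized Hermite functions $h_n$, for which
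$$
\mathcal Ah_n(z)=\ell_n(\pi|z|^2),\qquad \ell_n(x)=e^{-x/2}L_n(x),
$$
with $L_n$ the Laguerre polynomial. The *stability set* $S_n^\varepsilon=\{|\mathcal Ah_n|>\varepsilon\}$ consists of a central disc and concentric annuli. If the stability sets of the chosen degrees cover the closed disc $B_R$, then $\mathcal Af$ is recovered on $B_R$ with noise amplified by at most $1/\varepsilon$.

In [1] the degrees are equispaced or random, and coverage is checked numerically. It is noted there that a minimal set of degrees would be desirable. Since each window costs a full spectrogram, we ask the following.

**Question.** How does the least number of Hermite windows covering $B_R$ depend on $R$ and $\varepsilon$? In particular, can a bounded number of them reach a threshold of order $1/R$?

The scale $1/R$ comes from Moyal's identity $\|\mathcal Ag\|_2=\|g\|_2^2$. By this identity, $N$ normalized windows of any kind can cover $B_R$ only if $\pi\varepsilon^2R^2\le N$. Define
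$$
\mathcal N(R,\varepsilon)=\min\Big\{|I|:B_R\subset\bigcup_{n\in I}S_n^\varepsilon\Big\},\qquad
\varepsilon_N(R)=\sup_{|I|\le N}\ \min_{z\in B_R}\ \max_{n\in I}|\mathcal Ah_n(z)|.
$$
The degrees in $I$ may be arbitrarily large. Throughout, $R$ exceeds an absolute constant. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O$, are absolute.

**Theorem 1.1.** *For $0<\varepsilon\le cR^{-2/3}$,*
$$
\mathcal N(R,\varepsilon)\asymp(\varepsilon R)^4+\log\left(2+\frac{\log R}{\log\big(2+\frac1{\varepsilon R}\big)}\right).
$$
*In particular, $\mathcal N(R,1/R)\asymp\log\log R$. For $\varepsilon\ge CR^{-2/3}$, no family of Hermite windows covers $B_R$.*

**Theorem 1.2.** *There is an absolute constant $A$ such that:*

1. $\varepsilon_N(R)\gtrsim R^{-1-\frac{1}{3(2^{N-2}-1)}}$ *for all $N\ge3$;*
2. $\varepsilon_N(R)\le R^{-1-A^{-N}}$ *whenever $\log R\ge A^N$;*
3. $\varepsilon_2(R)\asymp R^{-2}$.

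For comparison, the other design in [1] uses rotated and dilated Gaussians. After normalization, each of these has a stability set of area $2\log(1/\varepsilon)$. Covering $B_R$ with such sets at threshold $1/R$ therefore takes $\gtrsim R^2/\log R$ windows.

The qualitative covering problem has a classical answer. Schur [14] proved that $L_n$ is irreducible over $\mathbb Q$, so Laguerre polynomials of different degrees have no common zero. Common zeros and interlacing for general Laguerre parameters are studied in [7]. On the time-frequency side, [8] constructs zero-free ambiguity functions, and [6] relates their zero sets to uniqueness. Uniqueness from several windows is treated in [4, 9, 16], and local stability near particular signals in [5]. To our knowledge, neither the order of $\mathcal N(R,\varepsilon)$ nor a bound like Theorem 1.2(2) was known.

The proof of Theorem 1.2(2) borrows the alternative between equidistribution and integer relations from Schmidt's work on fractional parts of polynomials [13]. It also borrows Maynard's idea of extracting several relations at once [11]. Their theorems do not apply directly, because our target is inhomogeneous, the admissible error shrinks with the scale, and $N$ grows with $R$. The proof of Theorem 1.2(3) adapts the argument of Bambah and Chowla on gaps between sums of two squares [3].

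Section 2 constructs the window families. Section 3 proves that they cannot be substantially improved, and Section 4 concludes.

## 2. Choosing the Hermite degrees

We put $X=\pi R^2$, so that the task is to cover $[0,X]$ by the sets $\{|\ell_n|>\varepsilon\}$. We write $e(u)=e^{2\pi iu}$, and $\|u\|$ for the distance from $u\in\mathbb R$ to $\mathbb Z$.

### 2.1. Laguerre functions

Set $\nu=4n+2$ and
$$
\Phi(\nu,x)=\int_0^{\sqrt x}\sqrt{\nu-s^2}\,ds,\qquad 0\le x\le\nu .
$$

**Lemma 2.1 (cf. [2, 12, 17]).**

(a) *For $x\ge1$, $|\ell_n(x)|\lesssim \big(x(|\nu-x|+x^{1/3})\big)^{-1/4}$. For $x\ge3\nu/2$, $|\ell_n(x)|\lesssim e^{-cx}$.*

(b) *For $1\le x\le\nu-\nu^{1/3}$,*
$$
\ell_n(x)=\frac{\sqrt{2/\pi}}{(x(\nu-x))^{1/4}}\left[\cos\Big(\Phi(\nu,x)-\frac\pi4\Big)+O\Big(\frac1{\sqrt{\nu x}}+\frac{\nu^{1/2}}{(\nu-x)^{3/2}}\Big)\right].
$$

(c) *For $0\le x\le1$ and $n\ge1$, $\ell_n(x)=J_0(\sqrt{\nu x})+O(n^{-3/4})$.*

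Parts (a) and (b) are collected in [10, Lemma 2.3]. To compare the phases, use $\Phi=\frac\nu4(\pi-2\theta+\sin2\theta)$ with $\theta=\arccos\sqrt{x/\nu}$. Part (c) is [17, Theorem 8.22.4]. For $x\le\nu/2$, the error in the bracket in (b) is $O((\nu x)^{-1/2})$.

The phases of the degrees $n$ and $n+d$ differ by
$$
\Delta=\Phi(\nu+4d,x)-\Phi(\nu,x)=2\int_0^d\arcsin\sqrt{\frac{x}{\nu+4u}}\,du. \tag{2.1}
$$
Since $|\sin(\alpha-\beta)|\le|\cos\alpha|+|\cos\beta|$, one of the two corresponding cosines in (b) has modulus at least $\frac12|\sin\Delta|$.

### 2.2. Covering a disc at low thresholds

Near the origin, $\ell_{4n}$ oscillates twice as fast as $\ell_n$. The phase shift $\pi/4$ then keeps their zeros apart.

**Lemma 2.2.** *For large $n$ and $0\le x\le n^{1/3}$, we have $\max(|\ell_n(x)|,|\ell_{4n}(x)|)\gtrsim n^{-1/3}$.*

*Proof.* For $\alpha\in\mathbb R$ and $|\rho|\le\frac12$, the numbers $\cos\alpha$ and $\cos(2\alpha+\frac\pi4+\rho)$ do not both vanish. By periodicity and compactness,
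$$
\max\big(|\cos\alpha|,\ |\cos(2\alpha+\tfrac\pi4+\rho)|\big)\gtrsim1. \tag{2.2}
$$

Let $1\le x\le n^{1/3}$ and $\nu'=16n+2$. The bound $0\le\sqrt{\nu x}-\Phi(\nu,x)\le x^{3/2}/(3\sqrt\nu)$, used for both $\nu$ and $\nu'$, gives
$$
|\Phi(\nu',x)-2\Phi(\nu,x)|\le\tfrac13+o(1).
$$
The claim follows from Lemma 2.1(b) and (2.2) with $\alpha=\Phi(\nu,x)-\pi/4$.

For $x\le1$, put $s=\sqrt{\nu x}$. By Lemma 2.1(c), the two functions equal $J_0(s)$ and $J_0(2s)$ up to $O(n^{-1/2})$. It therefore suffices to prove
$$
\max(|J_0(s)|,|J_0(2s)|)\gtrsim(1+s)^{-1/2}.
$$
For large $s$, this follows from (2.2) and $J_0(s)=\sqrt{2/(\pi s)}\,[\cos(s-\pi/4)+O(1/s)]$.

For bounded $s$, we use that all positive zeros of $J_0$ lie in $(\frac34\pi,\frac78\pi)+\pi\mathbb Z$ [18, §15.32]. Twice such a zero lies in $(\frac12\pi,\frac34\pi)+\pi\mathbb Z$, so it is not a zero. Compactness completes the proof. ∎

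The rest of the disc is covered by degrees close to $n$.

> **Algorithm 1 (choice of degrees).** The input is $X$ and an integer $D\ge2$.
>
> 1. Put $n=\lceil X\rceil$, $d_1=1$ and $d_{k+1}=Dd_k^2$.
> 2. Let $m$ be the least index with $d_{m+1}\ge n^{1/3}$.
> 3. Return $I=\{n,\ n+d_1,\dots,n+d_m,\ 4n\}$.

Since $d_{k+1}=D^{2^k-1}$, the number of windows is
$$
|I|=2+\Big\lceil\log_2\Big(1+\frac{\log n}{3\log D}\Big)\Big\rceil. \tag{2.3}
$$

**Proposition 2.3.** *There is an absolute $c_1>0$ such that, for all large $X$ and all $D\ge2$,*
$$
\max_{k\in I}|\ell_k(x)|>c_1(DX)^{-1/2}\qquad(0\le x\le X).
$$

*Proof.* Lemma 2.2 handles $x\le n^{1/3}$. Otherwise $t=\sqrt{x/n}$ lies in $(n^{-1/3},1]$, so $1/d_{k+1}<t\le1/d_k$ for some $k\le m$.

Apply (2.1) with $d=d_k<n^{1/3}$. The integrand lies between $t/3$ and $\arcsin(t/2)\le\pi t/6$. Thus
$$
\tfrac23d_kt\le\Delta\le\tfrac\pi3,\qquad\text{and so}\qquad \sin\Delta\ge\tfrac13 d_kt .
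$$
For both degrees $n$ and $n+d_k$, the amplitude in Lemma 2.1(b) is $\asymp(nt)^{-1/2}$. The error in the bracket is $O(1/(nt))=O(n^{-1/3}t)$, which is negligible compared with $d_kt$. Hence
$$
\max(|\ell_n(x)|,|\ell_{n+d_k}(x)|)\gtrsim \frac{d_k\sqrt t}{\sqrt n}\ge\frac{d_k}{\sqrt{d_{k+1}n}}=(Dn)^{-1/2}. \qquad ∎
$$

Taking $D=\lceil n^{1/(3(2^{N-2}-1))}\rceil$ gives $|I|\le N$ and proves Theorem 1.2(1). Lemma 2.2 with $n=\lceil X^3\rceil$ gives $\varepsilon_2(R)\gtrsim R^{-2}$.

**Remark 2.4.** For $D=2$ and $n\le2^{45}$, Algorithm 1 uses at most the six degrees $n,\ n+1,\ n+2,\ n+8,\ n+128,\ 4n$.

### 2.3. Covering annuli at high thresholds

For thresholds much larger than $1/R$, the outer part of the disc must be covered near the turning points $x=\nu$, where the amplitude is larger.

**Lemma 2.5.** *There is an absolute $C_0$ such that, if $C_0y^{1/3}\le L\le y/C_0$, then two degrees $n,n+d$ satisfy*
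$$
\max(|\ell_n(x)|,|\ell_{n+d}(x)|)\gtrsim(yL)^{-1/4}\qquad(y\le x\le y+L).
$$

*Proof.* Choose $n$ with $\nu\in[y+2L,y+2L+4)$, and put $d=\lfloor\frac18\sqrt{y/L}\rfloor$. For large $C_0$ we have $d\ge\frac1{16}\sqrt{y/L}$ and $4d+4\le L$. Hence, for $0\le u\le d$,
$$
L\le\nu+4u-x\le3L,\qquad y\le\nu+4u\le2y .
$$
By (2.1),
$$
\pi d-\Delta=2\int_0^d\arcsin\sqrt{\frac{\nu+4u-x}{\nu+4u}}\,du\in\Big[\frac1{8\sqrt2},\frac{\pi\sqrt3}8\Big].
$$
So $|\sin\Delta|$ is bounded below independently of $C_0$. In Lemma 2.1(b), both amplitudes are $\asymp(yL)^{-1/4}$ and both errors in the bracket are $O(C_0^{-3/2})$. The claim follows for large $C_0$. ∎

## 3. Limits of stability

The main result of this section is the following statement, which implies Theorem 1.2(2).

**Theorem 3.1.** *There is an absolute $A$ with the following property. If $\log X\ge A^N$, then for any degrees $n_1,\dots,n_N$ there is $x\in[0,X]$ with*
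$$
\max_j|\ell_{n_j}(x)|\le X^{-1/2-A^{-N}} .
$$

We look for a point at which all $N$ cosines in Lemma 2.1(b) are small. If a Fourier argument does not find one, then some integer combinations of the phases vary slowly. We then move closer to the origin, where these combinations are almost zero, and try again.

### 3.1. An oscillatory integral estimate

The exponent in the next lemma depends on the dimension $r$ and not on $N$. This is what keeps the loss in Theorem 3.1 exponential in $N$. For a bounded real sequence $a=(a_l)_{l\ge0}$, put
$$
T(a)=\max_{l<N}|a_l|,\qquad \phi_a(u)=\sum_{l\ge0}a_lu^{2l+1}.
$$

**Lemma 3.2.** *There is an absolute $K$ such that the following holds for $0<\tau\le\exp(-K^N)$. Let $W_1,\dots,W_q$, $q\le N$, be linear spaces of real sequences with $\dim W_r\le r$. Suppose that all their elements satisfy $|a_l|\le T(a)$ for every $l$. Then there is a probability measure $\mu$ on $[\tau,1)$ with*
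$$
\Big|\int e(\phi_a)\,d\mu\Big|\le\tau^{-1}T(a)^{-1/r}\qquad(1\le r\le q,\ \ 0\ne a\in W_r).
$$

*Proof.* Let $\Lambda=e^{CN^2}$ with $C$ sufficiently large, and let $\kappa=\Lambda^{-2}$.

*Choice of the measure.* Restriction to the first $N$ coordinates is injective on $W_r$. Fix a basis of $W_r$. For $I\subset\{0,\dots,N-1\}$ with $|I|=\dim W_r$, let $D_I$ be the corresponding minor. The rescaling $a_l\mapsto a_l\lambda^{2l+1}$ turns this minor into
$$
D_I(\lambda)=D_I\lambda^{w(I)},\qquad w(I)=\sum_{l\in I}(2l+1).
$$
We require $|D_I(\lambda)/D_{I'}(\lambda)|\notin(\kappa,1/\kappa)$ for every $r$ and every pair of nonzero minors with $w(I)\ne w(I')$. There are at most $N4^N$ such conditions. Each excludes an interval of values of $\log\lambda$ of length at most $\log(1/\kappa)$. So some $\lambda\in[\kappa^{N4^N+2},\kappa]$ satisfies all of them.

Let $\mu$ be the distribution of $\lambda e^{-v}$, with $v$ uniform in $[0,1]$. For large $K$ it is supported in $[\tau,1)$.

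*Reduction to at most $r$ terms.* Fix $r$, and let $I$ maximize $|D_I(\lambda)|$. For $0\ne a\in W_r$, put $\alpha_l=a_l\lambda^{2l+1}$ and $M=\max_{l\in I}|\alpha_l|$.

Exchanging one element of $I$ changes $w(I)$, so the resulting minor has modulus at most $\kappa|D_I(\lambda)|$. Cramer's rule gives $|\alpha_l|\le N\kappa M$ for $l<N$, $l\notin I$. Consequently
$$
M=\max_{l<N}|\alpha_l|\ge\lambda^{2N-1}T(a),\qquad |\alpha_l|\le\kappa^{2(l-N+1)}M\quad(l\ge N).
$$
Write
$$
g(v)=\phi_a(\lambda e^{-v})=g_I(v)+E(v),\qquad g_I(v)=\sum_{l\in I}\alpha_le^{-(2l+1)v}.
$$
On $\operatorname{Re}v\ge-1$ we have $|g|\le e^{O(N)}M$ and $|E|\le e^{O(N)}\kappa M$. By Cauchy's estimates,
$$
|g^{(k)}|\le\Lambda M,\qquad |E^{(k)}|\le M/\Lambda\qquad\text{on }[0,1],\quad k\le N+1. \tag{3.1}
$$

*The estimate.* Choose $i\in I$ with $|\alpha_i|=M$. The operator $\partial_v\prod_{l\in I\setminus\{i\}}(\partial_v+2l+1)$ maps $g_I$ to a nonzero integer multiple of $\alpha_ie^{-(2i+1)v}$. Its coefficients are nonnegative and sum to at most $(2N)^N$. Together with (3.1), this gives
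$$
\max_{1\le k\le r}|g^{(k)}(v)|\ge e^{-2N}(2N)^{-N}M-M/\Lambda\ge2M/\Lambda\qquad(0\le v\le1).
$$
Split $[0,1]$ into $\lceil\Lambda^2\rceil$ equal intervals. By (3.1), on each of them $|g^{(k)}|\ge M/\Lambda$ for one fixed $k\in\{1,\dots,r\}$.

The integral of $e(g)$ over such an interval is $O(2^k(\Lambda/M)^{1/k})$. For $k\ge2$ this is van der Corput's lemma [15, Chapter VIII, §1.2]. For $k=1$ it follows from integration by parts and (3.1).

Summing over the intervals, and using the trivial bound if $M<1$, we obtain
$$
\Big|\int e(\phi_a)\,d\mu\Big|\le\Lambda^4M^{-1/r}\le\Lambda^4\lambda^{-2N}T(a)^{-1/r}.
$$
Finally, $\Lambda^4\lambda^{-2N}\le\exp(O(N^44^N))\le\tau^{-1}$ for large $K$. ∎

### 3.2. Slowly varying combinations of the phases

Fix the degrees $n_1,\dots,n_N$ and put $\nu_j=4n_j+2$. We substitute $x=Xs^2$ and define
$$
b_j=\sqrt{\nu_j/X},\qquad \gamma_j(s)=\frac{\Phi(\nu_j,Xs^2)}\pi=\frac X\pi\int_0^s\sqrt{b_j^2-u^2}\,du .
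$$
For $X^{-1/2}\le s\le b_j/2$, Lemma 2.1(b) gives
$$
|\ell_{n_j}(Xs^2)|\lesssim(Xsb_j)^{-1/2}\Big(\big\|\gamma_j(s)+\tfrac14\big\|+\frac1{Xsb_j}\Big). \tag{3.2}
$$
Let $\mathcal J(\tau)=\{j:\tau\le b_j\le1/\tau\}$. We write $\mathbf 1$ for the all-ones vector and $|\cdot|$ for the Euclidean norm.

**Definition 3.3.** A *$\tau$-system of rank $p\ge0$* is a linearly independent family $c_1,\dots,c_p\in\mathbb Z^N$, supported in $\mathcal J(\tau)$, such that
$$
\prod_{i=1}^p|c_i|\le\frac1\tau,\qquad c_i\cdot\mathbf 1=0,\qquad |c_i\cdot\gamma(s)|\le \frac s\tau\quad(0\le s\le\tau).
$$

A $\tau$-system is also a $\tau'$-system for every $\tau'<\tau$. In the next proposition we enlarge $K$, so that $\tau^{-1}$ exceeds every factor of size $C^N$ in the proof.

**Proposition 3.4.** *Suppose that $\tau\le\exp(-K^N)$, $X\ge\tau^{-80N^2}$ and $\mathcal J(\tau^{80})=\mathcal J(\tau)$. If there is a $\tau$-system of rank $p$, then at least one of the following holds.*

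(i) *There is $x\in[0,X]$ with $\max_j|\ell_{n_j}(x)|\le\tau X^{-1/2}$.*

(ii) *For some $r\ge1$, there is a $\tau^{80r^2}$-system of rank $p+r$.*

*Proof.* Write $\mathcal J=\mathcal J(\tau)$ and $t=\tau^{12}$.

*Step 1: removing inactive windows and known relations.* Let $s\in[\tau t,t]$ and $x=Xs^2$, so that $\sqrt X\le x\le X$. If $j\notin\mathcal J$, then $b_j<\tau^{80}$ or $b_j>\tau^{-80}$.

In the first case, Lemma 2.1(a) gives $|\ell_{n_j}(x)|\lesssim e^{-c\sqrt X}$. In the second, (3.2) gives $|\ell_{n_j}(x)|\lesssim\tau^{33}X^{-1/2}$. Both bounds are smaller than required in (i). We may thus assume $\mathcal J\neq\emptyset$ and work in $\mathbb R^{\mathcal J}$.

Let $U=\operatorname{span}(c_1,\dots,c_p)$, and let $P$ be the orthogonal projection onto $U^\perp$. Note that $\mathbf 1\in U^\perp$.

The volume spanned by independent integer vectors is at least $1$ and at most the product of their lengths. Hence the dual basis of $c_1,\dots,c_p$ in $U$ consists of vectors of length at most $1/\tau$. It follows that
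$$
|\gamma(s)-P\gamma(s)|\le\tau^{-3}s\qquad(0\le s\le\tau). \tag{3.3}
$$
The same volume bounds give
$$
|Pc|\ge\tau\qquad(c\in\mathbb Z^{\mathcal J}\setminus U). \tag{3.4}
$$

To obtain (i), it suffices to find $s\in[\tau t,t]$ with
$$
\big\|(P\gamma(s))_j+\tfrac14\big\|\le\tau^9\qquad(j\in\mathcal J). \tag{3.5}
$$
Indeed, (3.3) then gives $\|\gamma_j(s)+\frac14\|\le2\tau^9$. Since $sb_j\ge\tau^{14}$, the bound (3.2) yields $|\ell_{n_j}(x)|\lesssim\tau^2X^{-1/2}$.

*Step 2: a Fourier expansion.* Put $H=\lfloor\tau^{-19}\rfloor$ and
$$
F(\theta)=\prod_{j\in\mathcal J}\cos^{2H}(\pi\theta_j).
$$
The Fourier coefficients of $F$ are nonnegative and supported in $\{-H,\dots,H\}^{\mathcal J}$. Its constant term is at least $(2H+1)^{-N}\ge\tau^{20N}$. If $\|\theta_j\|>\tau^9$ for some $j$, then
$$
F(\theta)\le e^{-\pi^2H\tau^{18}}<\tfrac12\tau^{20N}. \tag{3.6}
$$

For $\theta\in U^\perp$, we collect equal frequencies and write
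$$
F(\theta)=\sum_{\xi\in\Xi}f_\xi\,e(\xi\cdot\theta),\qquad \Xi=P\big(\{-H,\dots,H\}^{\mathcal J}\big).
$$
Then $f_0\ge\tau^{20N}$. Also $|f_\xi|\le f_0$, because $F\ge0$ and $f_\xi$ is the mean value of $F(\theta)e(-\xi\cdot\theta)$ over $U^\perp$.

By (3.4), the set $\Xi$ is $\tau$-separated. It lies in the ball of radius $\sqrt NH$. An $r$-dimensional subspace therefore contains at most
$$
(1+2\sqrt NH/\tau)^r\le\tau^{-21r} \tag{3.7}
$$
points of $\Xi$.

*Step 3: ordering the frequencies.* Write $\sqrt{1-y}=\sum_l\beta_ly^l$. The sequence $|\beta_l|$ is decreasing, and $|\beta_l|\ge4^{-l}$. Put $y_j=(t/b_j)^2\in[\tau^{26},\tau^{22}]$. For $\xi\in\mathbb R^{\mathcal J}$ we have $\xi\cdot\gamma(tu)=\phi_{a(\xi)}(u)$, where
$$
a_l(\xi)=\frac{Xt^2}{\pi}\,\frac{\beta_l}{2l+1}\,\sigma_l(\xi),\qquad \sigma_l(\xi)=\sum_{j\in\mathcal J}\xi_jy_j^{\,l-1/2}. \tag{3.8}
$$

The sequence $\sigma_l$ satisfies the linear recurrence with characteristic polynomial $\prod_j(Y-y_j)$. The moduli of the non-leading coefficients of this polynomial sum to at most $(1+\tau^{22})^N-1\le1$. Hence $|\sigma_l|\le\max_{i<N}|\sigma_i|$ for every $l$. Since $|\beta_l|/(2l+1)$ decreases, it follows that $|a_l(\xi)|\le T(a(\xi))$ for every $l$.

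Put $V_0=\{0\}$. Successively choose $\xi_r\in\Xi\setminus V_{r-1}$ to minimize $T(a(\xi_r))$, and put $V_r=\operatorname{span}(\xi_1,\dots,\xi_r)$. Stop when $\Xi\subset V_q$. The numbers $T_r=T(a(\xi_r))$ are nondecreasing. Let $\mu$ be the measure of Lemma 3.2 for the spaces $W_r=a(V_r)$.

*Step 4: the case $T_r>\tau^{-23r^2}$ for all $r$.* Every $\xi\in\Xi\cap(V_r\setminus V_{r-1})$ has $T(a(\xi))\ge T_r$. By (3.7) and Lemma 3.2,
$$
\sum_{\xi\in\Xi\setminus\{0\}}\Big|\int e(\xi\cdot\gamma(tu))\,d\mu(u)\Big|\le\sum_{r\ge1}\tau^{-21r-1+23r}\le\frac12 .
$$
Since $P\gamma+\frac14\mathbf 1\in U^\perp$ and $\xi\cdot P\gamma=\xi\cdot\gamma$ for $\xi\in\Xi$, we get
$$
\int F\big(P\gamma(tu)+\tfrac14\mathbf 1\big)\,d\mu(u)\ge \tfrac12f_0\ge\tfrac12\tau^{20N}.
$$
By (3.6), some $s=tu\in[\tau t,t]$ satisfies (3.5). Thus (i) holds.

*Step 5: the case $T_r\le\tau^{-23r^2}$ for some $r$.* For $i\le r$, write $\xi_i=Pv_i$ with $v_i\in\{-H,\dots,H\}^{\mathcal J}$, so that $|v_i|\le\tau^{-20}$. The vectors $c_1,\dots,c_p,v_1,\dots,v_r$ are independent, and the product of their lengths is at most $\tau^{-1-20r}$. For $0\le s\le t/2$, Step 3 and (3.3) give
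$$
|v_i\cdot\gamma(s)|\le|\xi_i\cdot\gamma(s)|+|v_i|\,|\gamma(s)-P\gamma(s)|\le 2T_r\frac st+\tau^{-23}s\le\tau^{-36r^2}s .
$$

It remains to prove that $v_i\cdot\mathbf 1=0$. Let $\Pi(y)=\sum_{l<N}\Pi_ly^l$ be the interpolation polynomial of $\sqrt y$ at the distinct values among the $y_j$. The divided differences of order $k$ have modulus at most $\tau^{-26k}$. Newton's formula therefore gives $\sum_l|\Pi_l|\le\tau^{-27N}$.

By (3.8), $|\sigma_l(\xi_i)|\le\tau^{-25}T_r/X$ for $l<N$. Using $\mathbf 1\in U^\perp$ and $y_j^{-1/2}\Pi(y_j)=1$, we obtain
$$
|v_i\cdot\mathbf 1|=|\xi_i\cdot\mathbf 1|=\Big|\sum_{l<N}\Pi_l\,\sigma_l(\xi_i)\Big|\le\frac{\tau^{-75N^2}}X<1 .
$$
The left-hand side is an integer, so it is zero. Thus (ii) holds. ∎

*Proof of Theorem 3.1.* Put $A=80^3K$ and $\tau_0=X^{-80^{-3N}}$. Then $\tau_0\le\exp(-K^N)$. Start with $\tau=\tau_0$ and the empty system, and repeat the following.

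- If $\mathcal J(\tau^{80})\ne\mathcal J(\tau)$, replace $\tau$ by $\tau^{80}$ and keep the system.
- Otherwise apply Proposition 3.4. Stop in case (i). In case (ii), replace $\tau$ by $\tau^{80r^2}$ and take the larger system.

The first move enlarges $\mathcal J(\tau)$, so it occurs at most $N$ times. The rank increments $r$ sum to at most $N$, and $80r^2\le80^r$. Hence $\tau\ge\tau_0^{80^{2N}}$ throughout. In particular
$$
\tau^{-80N^2}\le\tau_0^{-80^{3N}}=X,
$$
so the proposition is applicable whenever it is invoked. The process must end in case (i), with $\tau\le\tau_0\le X^{-A^{-N}}$. ∎

### 3.3. Total number of windows

*Proof of Theorem 1.1.* By Lemma 2.1(a), $|\ell_n(X)|\lesssim X^{-1/3}$ for all $n$. This proves the last assertion.

*Lower bound.* Suppose that $N$ degrees cover $[0,X]$ at threshold $\varepsilon$. If $x\in[X/2,X]$ and $|\ell_n(x)|>\varepsilon$, then $|\nu-x|\lesssim\varepsilon^{-4}/X$ by Lemma 2.1(a). Comparing lengths gives
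$$
N\gtrsim\varepsilon^4X^2\asymp(\varepsilon R)^4 .
$$
By Theorem 1.2(2), either $\log R<A^N$ or $\varepsilon<R^{-1-A^{-N}}$. In both cases
$$
A^N\gtrsim\frac{\log R}{\log\big(2+\frac1{\varepsilon R}\big)} .
$$
As $N\ge1$, this gives the logarithmic term.

*Upper bound.* Let $c_1$ be the constant of Proposition 2.3. If $\varepsilon\le c_1(2X)^{-1/2}$, apply that proposition with $D=\lfloor c_1^2/(\varepsilon^2X)\rfloor\ge2$. Then $\log D\asymp\log(2+\frac1{\varepsilon R})$, and (2.3) is the required bound.

Otherwise the logarithmic term in the theorem is $\asymp\log\log R$. Put $X_0=c_1^2/(2\varepsilon^2)$, so that $R^{4/3}\lesssim X_0<X$. Proposition 2.3 with $D=2$ covers $[0,X_0]$ with $O(\log\log R)$ windows.

For $y\in[X_0,X]$, put $L=\kappa\varepsilon^{-4}/y$ with a small absolute $\kappa>0$. Then $L\le y/C_0$. Also $L\ge C_0y^{1/3}$, provided the constant in the hypothesis $\varepsilon\le cR^{-2/3}$ is small enough. By Lemma 2.5, two windows cover $[y,y+L]$ at a level $\gtrsim\kappa^{-1/4}\varepsilon$, which exceeds $\varepsilon$ for small $\kappa$.

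Each step $y\mapsto y+L$ increases $y^2$ by at least $2\kappa\varepsilon^{-4}$. Thus $O(1+\varepsilon^4X^2)$ steps cover $[X_0,X]$. ∎

**Remark 3.5.** These bounds apply to every way of inverting (1.1) by multipliers. Such an inversion multiplies the transformed spectrograms by functions $m_j$ with $\sum_jm_j\mathcal Ah_{n_j}=1$ on $B_R$, and adds the results. By Plancherel's theorem, its norm from $L^2(\mathbb R^2)^N$ to $L^2(B_R)$ is $\operatorname{ess\,sup}_{B_R}(\sum_j|m_j|^2)^{1/2}$.

By the Cauchy–Schwarz inequality, the least possible norm is $\max_{B_R}(\sum_j|\mathcal Ah_{n_j}|^2)^{-1/2}$. Its infimum over all choices of degrees lies between $N^{-1/2}/\varepsilon_N(R)$ and $1/\varepsilon_N(R)$. Our lower bounds do not concern nonlinear methods that exploit further structure of $\mathcal Af$.

### 3.4. Two windows

*Proof of Theorem 1.2(3).* The lower bound was proved in Section 2.2. For the upper bound, let $n_1\le n_2$, $\nu=4n_1+2$ and $\nu'=4n_2+2$. We must find $x\in[0,X]$ at which both functions are $O(1/X)$.

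*Reduction.* Every single $\ell_n$ is $O(1/X)$ somewhere in $[X/2,X]$. If $4n+2\le2X/3$, it is exponentially small at $X$. Otherwise it changes sign on $[X/2,3X/5]$ by Lemma 2.1(b).

If $\nu\le X/3$ or $\nu'\ge X^3$, then one of our two functions is $O(1/X)$ on all of $[X/2,X]$ by Lemma 2.1(a), and we are done. So assume $X/3<\nu\le\nu'<X^3$, and put
$$
Y=\sqrt{\nu X},\qquad \lambda=\sqrt{\nu'/\nu},\qquad \beta=\lambda-1,\qquad \delta=\sqrt Y/X .
$$
Then $\lambda\lesssim X\lesssim Y$ and $\delta\le1$.

On $X/12\le x\le X/6$, use the variable $u=\Phi(\nu,x)/\pi+1/4$. It ranges over an interval $\mathcal I$ of length $\asymp Y$. Let $G(u)=(\Phi(\nu',x)-\Phi(\nu,x))/\pi$. Differentiation gives
$$
G'(u)=\sqrt{\frac{\nu'-x}{\nu-x}}-1\asymp\beta,\qquad G''(u)\asymp\frac\rho Y,\qquad\text{where }\rho=\frac{\beta X^2}{Y^2}.
$$
At an integer $u=k\in\mathcal I$, Lemma 2.1(b) gives
$$
|\ell_{n_1}|\lesssim Y^{-3/2},\qquad |\ell_{n_2}|\lesssim(\lambda Y)^{-1/2}\|G(k)\|+Y^{-3/2}.
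$$
It therefore suffices to find an integer $k\in\mathcal I$ with
$$
\|G(k)\|\lesssim\sqrt\lambda\,\delta. \tag{3.9}
$$
Let $C_1$ be a large absolute constant. There are three cases.

*Case 1: $\beta\le C_1/Y$.* Here we work near the origin instead. Comparing power series gives $\ell_n(x)=J_0(2\sqrt{nx})+O(1/n)$ for bounded $nx$. Choose $x$ so that $2\sqrt{n_1x}$ is the first zero of $J_0$. Since $n_2/n_1=1+O(\beta)$, both functions are $O(\beta+1/n_1)=O(1/X)$ at $x$.

*Case 2: $C_1/Y<\beta\le C_1\delta$.* Along the integers of $\mathcal I$, the function $G$ increases by more than $1$, in steps of size $O(\beta)$. So $\|G(k)\|\lesssim\beta\lesssim\delta$ for some $k$, which gives (3.9).

*Case 3: $\beta>C_1\delta$.* On the left half of $\mathcal I$, the range of $G'$ is an interval of length $\asymp\rho$. So there is $u_0$ in that half with $G'(u_0)=p/Q$ in lowest terms and $1\le Q\lesssim1+1/\rho$. Write
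$$
G(u)=\frac pQu+\theta+E(u),\qquad E(u_0)=E'(u_0)=0,\qquad E''\asymp\frac\rho Y .
$$
Let $u_1\ge u_0$ be the first point with $\theta+E(u_1)\in\frac1Q\mathbb Z$. Then $u_1-u_0\lesssim\sqrt{Y/(\rho Q)}$. Since $p$ and $Q$ are coprime, there is an integer $k\in[u_1,u_1+Q)$ with
$$
\frac pQk+\theta+E(u_1)\in\mathbb Z .
$$
Both points exist inside $\mathcal I$. Indeed, $\rho Y=\beta/\delta^2\ge C_1$, so $\sqrt{Y/\rho}$ and $Q$ are small compared with $Y$. Now
$$
\|G(k)\|\le E(k)-E(u_1)\lesssim\sqrt{\frac{\rho Q}Y}+\frac{\rho Q^2}Y\lesssim\sqrt{\frac{1+\rho}Y}+\frac\rho Y+\frac1{\rho Y}.
$$
Since $1+\rho\lesssim\lambda\lesssim Y$, the first two terms are $\lesssim\sqrt{\lambda/Y}\lesssim\sqrt\lambda\,\delta$. The last term equals $\delta^2/\beta\le\delta$. This proves (3.9). ∎

## 4. Conclusions

The number of Hermite windows needed for direct inversion on $B_R$ has three regimes. It is bounded for $\varepsilon\le R^{-1-\alpha}$ with fixed $\alpha>0$. It has order $\log\log R$ at $\varepsilon\asymp1/R$. Above this threshold it has order $\log\log R+(\varepsilon R)^4$, until covering becomes impossible at $\varepsilon\asymp R^{-2/3}$. In each regime the optimal order is attained by explicit degrees.

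We have not determined the exact exponent of $\varepsilon_N(R)$ for $N\ge3$, nor the leading constant in $\mathcal N(R,1/R)$. The construction loses an exponent of order $2^{-N}$, while the proof forces only $A^{-N}$ with a large $A$. Whether the base $2$ is optimal remains open.

## References

[1] R. Alaifari and Y. Yang, *Multi-window approaches for direct and stable STFT phase retrieval*, arXiv:2410.05486.

[2] R. Askey and S. Wainger, *Mean convergence of expansions in Laguerre and Hermite series*, Amer. J. Math. 87 (1965).

[3] R. P. Bambah and S. Chowla, *On numbers which can be expressed as a sum of two squares*, Proc. Nat. Inst. Sci. India 13 (1947).

[4] D. Bartusel, *Uncertainty principles as a tool for STFT phase retrieval*, arXiv:2605.31507.

[5] S. Bertolini, J. de Dios Pont, B. Pineau, M. A. Taylor and J. P. G. Ramos, *$L^2$-stability for STFT phase retrieval*, arXiv:2605.20527.

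[6] J. de Dios Pont, P. Jaming, L. Liehr and M. A. Taylor, *Prescribed holes in the time frequency plane and ptychographic phase retrieval*, arXiv:2611.40713.

[7] K. Driver and M. E. Muldoon, *Common and interlacing zeros of families of Laguerre polynomials*, J. Approx. Theory 193 (2015).

[8] K. Gröchenig, P. Jaming and E. Malinnikova, *Zeros of the Wigner distribution and the short-time Fourier transform*, arXiv:1811.03937.

[9] P. Grohs, L. Liehr and M. Rathmair, *Multi-window STFT phase retrieval: lattice uniqueness*, arXiv:2207.10620.

[10] E. Jeong, S. Lee and J. Ryu, *Almost everywhere convergence of Bochner–Riesz means for the twisted Laplacian*, arXiv:2303.02679.

[11] J. Maynard, *Simultaneous small fractional parts of polynomials*, Geom. Funct. Anal. 31 (2021).

[12] B. Muckenhoupt, *Mean convergence of Hermite and Laguerre series I, II*, Trans. Amer. Math. Soc. 147 (1970).

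[13] W. M. Schmidt, *Small Fractional Parts of Polynomials*, CBMS Regional Conference Series 32, AMS, 1977.

[14] I. Schur, *Einige Sätze über Primzahlen mit Anwendungen auf Irreduzibilitätsfragen I*, Sitzungsber. Preuss. Akad. Wiss. (1929).

[15] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[16] W. Sun and M. Zhou, *Sampling density for multi-window STFT phase retrieval*, arXiv:2611.04877.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

[18] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
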